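\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Absolute continuity over the diagonal]{Criteria for absolute continuity for sums of
sparse matrices that are asymptotically free over the diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the limiting eigenvalue distribution of a sum of matrices conjugated by independent
random permutations. The summands are arbitrary real symmetric matrices with bounded entries
in which every row has boundedly many nonzero entries, including an off-diagonal one bounded
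away from zero. We prove that the limit is absolutely continuous once the number of summands
exceeds a constant depending only on these bounds. If one adds a bounded i.i.d.\ diagonal whose
law has no large atoms, then the density is bounded, and three summands suffice (two, under a
further nondegeneracy condition).
\end{abstract}
\maketitle

\section{Introduction}

Free additive convolution is a strongly regularizing operation. Bercovici and Voiculescu
\cite{BV} determined its atoms, and Belinschi \cite{B08} proved that it has no singular
continuous part unless one of the two measures is a point mass. For random matrices which are
invariant only under permutations, Au, C\'ebron, Dahlqvist, Gabriel, and Male \cite{ACDGM}
showed that the relevant notion is freeness with amalgamation over the diagonal. This led
Belinschi \cite{B18} to ask about the regularity of a sum of variables that are free over a
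commutative algebra, and to describe its eigenprojections through Voiculescu's subordination
functions \cite{V2000}; see \cite{BBL} for general algebras. These results concern atoms. We
address here the whole singular part, in the case of sparse matrices.

To be precise, let $\mathcal M(\Delta,\kappa)$ be the set of real symmetric matrices with
entries in $[-1,1]$ in which every row has at most $\Delta$ nonzero entries and at least one
off-diagonal entry of modulus $\ge\kappa>0$. The basic example is the adjacency matrix of a graph
of bounded degree without isolated vertices. For each $N$, take arbitrary $N\times N$ matrices
$A_1,\dots,A_k\in\mathcal M(\Delta,\kappa)$ and form
\[
H_N=D+P_1A_1P_1^*+\dots+P_kA_kP_k^*.
\]
Here $P_1,\dots,P_k,D$ are independent, the $P_j$ are uniform permutation matrices, and $D$ is
diagonal with i.i.d.\ entries of law $\lambda$ supported in $[-M,M]$. The choice $D=0$ is
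allowed, and $k,\Delta,\kappa,\lambda$ do not depend on $N$. A \emph{limit law} is a weak limit
point, as $N\to\infty$, of the mean eigenvalue distribution of $H_N$.

Our main result, Theorem \ref{main}, says that every limit law is absolutely continuous if
$k\ge k_0(\Delta,\kappa)$. Thus, superposing enough randomly relabelled graphs of bounded degree
without isolated vertices removes the singular part entirely, whatever the graphs are. The
density is locally bounded outside a finite set, and it is bounded if $\lambda$ is not a point
mass. The theorem also gives a bounded density for every $k\ge3$ if the atoms of $\lambda$ are
small enough, for instance if $\lambda$ is singular continuous or uniform on a large finite set.
With such a $\lambda$, the case $k=2$ is covered under the condition
\begin{equation}\label{two}
\begin{minipage}{0.84\textwidth}
all nonzero off-diagonal entries of $A_1,A_2$ have modulus at least $\kappa$, and every
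connected component of the graph of $A_1$ has at least three vertices.
\end{minipage}
\end{equation}

Restrictions of this kind are needed. If each $A_j$ is the adjacency matrix of a disjoint union
of complete graphs on $\Delta+1$ vertices, then $A_j+1$ has rank $N/(\Delta+1)$. An atom of
$\lambda$ of mass $p$ then gives an atom of mass at least $p-k/(\Delta+1)$ in the limit. So
$k_0$ and the admissible size of atoms must depend on $\Delta$. Also, two perfect matchings and a
Bernoulli diagonal yield the one-dimensional Anderson--Bernoulli model, whose density of states
has a singular continuous part at large disorder \cite{CKM}. The theorem of \cite{B08} therefore
has no literal analogue over the diagonal.

The limits of permutation invariant matrices were identified by Male \cite{Male}. Work on the
regularity of spectral measures of sparse graphs includes the existence of a continuous part
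\cite{BSV}, the atoms of trees \cite{Salez}, absolutely continuous parts for Galton--Watson
trees \cite{AB}, logarithmic regularity \cite{Bo26}, and randomly sprinkled graphs \cite{KP}; see
the survey \cite{Bo25}. We know of no earlier result giving absolute continuity for summands of
arbitrary local geometry.

Several ideas in our proof have precedents. We trade imaginary parts for Cauchy variables, as
Lloyd did \cite{Lloyd}. The subordination relations then become a nonlinear fixed point equation
for measures on the projective line. Proposition \ref{smooth} shows that solutions without large
concentrations are uniformly bounded in $L^2$. It uses branching to produce Fourier decay, as is
customary for linear equations \cite{Liu}, together with a form of uniform perfectness (compare
\cite{RS}). To control concentrations we compare quantiles of imaginary parts, in the spirit of
\cite{ASW}, and apply an inequality of Kesten \cite{Kesten}.

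\section{Analytic tools}

Fix $N$, $k\ge2$ and $A_1,\dots,A_k$. To attach a \emph{block} of type $j$ to a vertex means to
identify that vertex with a uniformly chosen element $v$, the \emph{entry}, of a new copy of
$\{1,\dots,N\}$. Start with a root $o$ and attach one block of each type. To each non-entry
vertex of a block of type $j$, attach one block of each type $i\ne j$, and continue
indefinitely, with independent choices. Let $H$ be the sum of the copies of the $A_j$ carried by
the blocks and of an independent i.i.d.\ potential $V$ of law $\lambda$. Then
$\|H\|\le k\Delta+M$. Denote by $\mu_N$ the expected spectral measure of $H$ at $o$, and write
$G_\mu(z)=\int(z-t)^{-1}\,d\mu(t)$.

\begin{lemma}\label{limit}
For each $m$, the variable $\frac1N{\rm Tr}\,H_N^m$ has mean $\int t^m\,d\mu_N(t)+O(1/N)$ and
variance $O(1/N)$. In particular, the limit laws are the limit points of $(\mu_N)$.
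\end{lemma}

\begin{proof}
Explore the $m$-neighborhood of a uniform vertex in the union of the permuted graphs, revealing
values of the permutations as they are needed. Boundedly many labels are drawn, each uniformly
among the unused ones. Outside an event of probability $O(1/N)$, they can be coupled to
independent uniform labels, and no new label of type $j$ lies within distance $2m$ of an earlier
one in the graph of $A_j$. The neighborhood then agrees with that of $o$. Exploring from two
independent vertices gives the variance.
\end{proof}

Let $z=a+iy$ with $y>0$. By the Schur complement formula, a block of type $j$ and its descendants
contribute a term $s_j$ to the reciprocal of the resolvent at the entry. For independent
$V,s_1,\dots,s_k$, put
\begin{equation}\label{omega}
\omega_j=z-V-\sum_{i\ne j}s_i,\qquad \omega_0=z-V-\sum_{i=1}^ks_i .
\end{equation}
Then $(z-H)^{-1}_{oo}=1/\omega_0$, and the law of $s_j$ is obtained as follows. Let $A=A_j$, let
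$v$ be uniform, and give each vertex $w$ of the block an independent copy $\omega(w)$ of
$\omega_j$. Then $s_j$ has the law of
\begin{equation}\label{block}
s=(A\psi)_v,\quad\text{where}\quad\psi_v=1,\quad(A\psi)_w=\omega(w)\psi_w\ \ (w\ne v).
\end{equation}
The variables $\omega_1,\dots,\omega_k$ are the form taken here by the subordination functions.
We shall only use \eqref{omega} and \eqref{block}.

If $G=({\rm diag}\,\omega-A)^{-1}$, then $G_{vv}=1/(\omega(v)-s)$ and $\psi_w=G_{wv}/G_{vv}$.
Since $A$ is real symmetric,
\begin{equation}\label{ward}
\frac{\partial s}{\partial\omega(w)}=-\psi_w^2,\qquad
-\Im s=\sum_{w\ne v}|\psi_w|^2\,\Im\omega(w).
\end{equation}
If a single value $\omega(w)$ is changed, the new inverse $G'$ satisfies
\begin{equation}\label{rank}
\frac{G'_{wv}}{G'_{ww}}=\frac{G_{wv}}{G_{ww}},\qquad
G'_{vv}-G_{vv}=\Big(\frac{G_{wv}}{G_{ww}}\Big)^2(G'_{ww}-G_{ww}).
\end{equation}
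Let $B_r$ be the set of vertices $w\ne v$ within distance $r$ of $v$ in the graph of $A$, so that
$|B_2|\le\Delta^2$. Choose $w_0\in B_1$, as a function of $v$, with $|A_{vw_0}|\ge\kappa$. The
rows $v$ and $w_0$ of \eqref{block} give
\begin{equation}\label{local}
|s|\le1+\Delta\max_{B_1}|\psi|,\qquad
\kappa\le|\omega(w_0)\psi_{w_0}|+\Delta\max_{B_2}|\psi|.
\end{equation}
In particular, $\Im s<0$.

For a complex random variable $Z$, set $\hat Z=\Re Z+\xi\,\Im Z$, where $\xi$ is an independent
standard Cauchy variable. We identify $\RR\cup\{\infty\}$ with $\TT=\RR/\pi\mathbb Z$ through
$x=\tan\phi$. Arcs, and densities on $\TT$, are measured in the coordinate $\phi$. Let $\nu_j$ be
the law of $\hat s_j$ on $\TT$, and let $\|\nu_j\|_2$ be the $L^2$ norm of its density. This
density has a positive infimum, since $\nu_j$ is a mixture of Cauchy laws.

\begin{lemma}\label{real}
Relations \eqref{omega} and \eqref{block} hold in law for $\hat s_j,\hat\omega_j$, with $z$
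replaced by $a+y\xi$. Moreover, $|\Im G_{\mu_N}(z)|\le\pi\|\nu_1\|_2\|\nu_2\|_2$.
\end{lemma}

\begin{proof}
For \eqref{omega}, this is the stability of Cauchy laws. In \eqref{block}, $e^{-its}$ is, for
$t>0$, a bounded analytic function of the $\omega(w)$ on a product of upper half-planes. It is
thus the Poisson integral of its boundary values, which is the required equality of
characteristic functions. Next, $-\frac1\pi\Im(1/\omega_0)$ is the conditional density of
$\hat\omega_0$ at zero. Hence $-\frac1\pi\Im G_{\mu_N}(z)$ is an average of values of the
convolution of the densities of $\hat s_1$ and $\hat s_2$ on $\RR$. Their norms in $L^2(\RR)$ are
at most $\|\nu_1\|_2$ and $\|\nu_2\|_2$, and the Cauchy--Schwarz inequality applies.
\end{proof}

A \emph{gate} with $W$ inputs is a quotient of real polynomials of degree at most one in each of
$W$ variables, viewed as an almost everywhere defined map $F\colon\TT^W\to\TT$. Equivalently,
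$F(\phi)$ is the direction of $U(e(\phi_1),\dots,e(\phi_W))$, where
$e(\phi)=(\cos\phi,\sin\phi)$ and $U\colon(\RR^2)^W\to\RR^2$ is multilinear. We normalize by
$\max_\phi|U|=1$. Freezing all inputs but the $i$th leaves a $2\times2$ matrix. Its determinant
$R_i$ does not depend on $\phi_i$, and
\[
J_i:=|\partial F/\partial\phi_i|=|R_i|/|U|^2.
\]
If $|R_i|\ge\theta>0$, then $|U|\ge\theta$ and $\theta\le J_i\le1/\theta$ for all $\phi_i$. Also,
for any arc $I$ and any $\eta>0$,
\begin{equation}\label{arcs}
\{\phi_i\colon F\in I,\ J_i\ge\eta\}\text{ consists of at most two arcs, of total length}
\le|I|/\eta .
\end{equation}
Indeed, if $R_i\neq0$, each of the two conditions defines an arc, and $F$ is injective in
$\phi_i$. We call $F$ \emph{$(m,\eta)$-sensitive} if at almost every point at least $m$ of the
$J_i$ are $\ge\eta$.

\begin{proposition}\label{smooth}
For every $W\ge3$ there is $\eps=\eps(W)>0$ with the following property. Let
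$0<\eta\le\eta_1\le1$ and $0<r\le\frac12$. Let $\nu_1,\dots,\nu_k$ be probability measures on
$\TT$ having densities with positive infimum. Suppose that each $\nu_j$ is the law of an output
obtained by first drawing a random gate with $W$ inputs, together with a law for each input, and
then drawing the inputs independently. Assume that:
\begin{enumerate}
\item[(a)] the gate is always $(1,\eta_1)$-sensitive, and each input law either is one of the
$\nu_l$ or has density at most $2$;
\item[(b)] with probability at least $1-\eps\eta_1^2$ the gate is \emph{regular}, meaning that it
is $(3,\eta)$-sensitive and each input law is one of the $\nu_l$;
\item[(c)] $\nu_j(I)\le\eps$ for all $j$ and all arcs $I$ of length $r$.
\end{enumerate}
Then $\|\nu_j\|_2\le C(W,\eta,\eta_1,r)$ for all $j$.
\end{proposition}

\begin{proof}
Put $q=10^{-4}W^{-2}$ and $\eps=q/(20W)$. Constants in this proof depend only on
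$W,\eta,\eta_1,r$. If $\sigma\le\nu$, we \emph{mark} a sample $\phi$ of $\nu$ according to
$\sigma$ by giving it a mark with conditional probability $(d\sigma/d\nu)(\phi)$.

Consider a regular gate. At a point where $|U|=1$, three of the $|R_i|$ are at least $\eta$, by
continuity. Number the inputs so that these are $R_1,R_2,R_3$. Each $R_i$ is a quadratic form in
each $e(\phi_l)$, $l\ne i$. Outside two arcs of length $r$, the modulus of a quadratic form in
$e(\phi)$ is at least $c(r)$ times its maximum, with $0<c(r)\le1$. Reveal the inputs one at a
time. By (c), at each step the supremum of $|R_i|$ over the unrevealed inputs retains a fraction
$c(r)$ of its value with probability at least $1-2\eps$. Thus, with $\theta=c(r)^W\eta$,
\begin{equation}\label{remez}
\PP(|R_i|<\theta\mid\text{gate})\le2W\eps,\qquad i=1,2,3.
\end{equation}

\emph{Step 1: a uniformly perfect part.} Let $d=\theta\eta r$. We show that there are a constant
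$L\ge2$ and measures $\nu_j'\le\nu_j$ of mass at least $1-q$ such that
\begin{equation}\label{perfect}
\nu'_j([x-\rho,x+\rho])\le\tfrac12\nu'_j([x-L\rho,x+L\rho]),\qquad x\in\TT,\quad L\rho\le d.
\end{equation}
For disjoint closed arcs $I,K$ separated by gaps of lengths $g_1,g_2$, the cross-ratio
\[
[I,K]=\frac{\sin|I|\,\sin|K|}{\sin g_1\,\sin g_2}
\]
is projectively invariant. Let $\mathcal C$ be the convex cone of absolutely continuous measures
$\sigma$ such that
\begin{equation}\label{cone}
\sigma(I)\le\sigma(\TT\setminus(I\cup K))\quad\text{whenever }|I|\le d\text{ and }[I,K]\le\sin^2d.
\end{equation}
Lebesgue measure belongs to $\mathcal C$, because $g_1+g_2<|I|\le d$ forces $[I,K]\ge1$. Every
element of $\mathcal C$ satisfies \eqref{perfect} for a large constant $L$, because the
corresponding cross-ratio is $O(1/L)$.

Call $\sigma$ \emph{spread} if $\sigma(I)\le\sigma(\TT)/4$ whenever $|I|\le\eta r=d/\theta$. If
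$\sigma\in\mathcal C$ is spread, then \eqref{cone} also holds for $d<|I|\le d/\theta$. Indeed, in
that case $\sin|K|<\sin d$ and $|K|<\pi-d$. So $|K|<d$, and each of $I,K$ carries at most a
quarter of the mass. Consequently, the image of $\sigma$ under a projective map whose derivative
has modulus in $[\theta,1/\theta]$ lies in $\mathcal C$.

Suppose that each $\nu_l$ dominates a spread element of $\mathcal C$ of mass $m\le1-q$. This is
true for some $m>0$, using Lebesgue measure. Mark the inputs according to these measures. Let
$\sigma$ be the law of the output restricted to the following event: the gate is regular, one of
the inputs $1,2$ is marked, and the first marked one, say $i$, has $|R_i|\ge\theta$. Since $R_i$
does not depend on $\phi_i$, the measure $\sigma$ is a mixture of images of the kind just
considered. Hence $\sigma\in\mathcal C$. By \eqref{remez},
\[
\sigma(\TT)\ge(1-\eps)\,m\,(2-m-4W\eps)\ge(1+q/2)\,m.
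\]
At almost every point, some input $l\ne i$ has $J_l\ge\eta$. Integrating first in that input and
using \eqref{arcs} and (c), we get $\sigma(I)\le4W\eps m$ for $|I|\le\eta r$. So $\sigma$ is
spread. We can thus multiply $m$ by $1+q/2$ until it exceeds $1-q$. The constant $L$ does not
depend on the number of repetitions.

\emph{Step 2: a square integrable part.} For a regular gate, put
$h=\prod_{i=1}^3h_0(|R_i|)$, where $h_0$ is $0$ on $[0,\theta/2]$, is $1$ on $[\theta,\infty)$,
and is affine in between. Given measures $\sigma_l\le\nu_l$, mark the inputs according to them.
Mark the output if the gate is regular, at least two of the inputs $1,2,3$ are marked, and
$\zeta<h$, where $\zeta$ is independent and uniform on $(0,1)$. The marked parts of the output
laws form a new family $(\sigma_l)$. This operation is monotone, and continuous in total
variation. It preserves the condition that all masses be at least $1-q$, since
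$\eps+6W\eps+3q^2\le q$. Its iterates starting from $(\nu_l)$ therefore decrease to a fixed point
$(\sigma_l)$ with masses at least $1-q$. We claim that
\begin{equation}\label{decay}
\Big|\int e^{2it\phi}\,d\sigma_j(\phi)\Big|\le Ct^{-3/4},\qquad t=1,2,\dots
\end{equation}

Let $t$ be large, and choose $n$ with $(\log t)^2\le2^n<2(\log t)^2$. Then $C^n=t^{o(1)}$ for
any constant $C$. For each $l$, cut $\TT$ into $\lceil t^{9/10}\rceil$ cells of equal length
$\ell$. Let $I^+$ be the $10^{-4}\ell$-neighborhood of the cell $I$. By averaging over rotations,
we place the cells so that $\sum_I\nu'_l(I^+\setminus I)\le2\cdot10^{-4}$. Call $I$ \emph{good}
if
\[
|\sigma_l-\nu'_l|(I)+\nu'_l(I^+\setminus I)\le\sigma_l(I)/20 .
\]
The other cells have total $\sigma_l$-mass at most $20(2q+2\cdot10^{-4})<1/100$.

Let $I$ be good, viewed as a real interval, and let $|\tau|\ge2\pi10^4/\ell$. For $b\in\RR$, let
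$Z$ be the set of points of $I$ within $\pi/(L|\tau|)$ of $b+(2\pi/\tau)\mathbb Z$. Applying
\eqref{perfect} at these lattice points gives $\nu'_l(Z)\le\nu'_l(I^+)/2$. Hence
$\sigma_l(Z)\le\frac35\sigma_l(I)$. Off $Z$ we have $\cos\tau(x-b)\le\cos(\pi/L)$. As $b$ is
arbitrary, there is a constant $\gamma>0$ such that
\begin{equation}\label{cramer}
\Big|\int_Ie^{i\tau x}\,d\sigma_l(x)\Big|\le e^{-\gamma}\sigma_l(I).
\end{equation}

Now unfold the fixed point relation $n$ times along the inputs $1,2,3$, stopping at gates which
are not regular. This gives a ternary tree, whose output we call $Y$. Given the gates, the leaves
at depth $n$ are independent and marked according to the $\sigma_l$. If the root is marked,
select its first two marked children, then theirs, and so on. Let $E_B$ be the event that this
procedure selects the binary subtree $B$. These events are disjoint.

For each marked leaf, draw a replacement value from the appropriate $\sigma_l$ conditioned on
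the cell of that leaf. Let $Y_B$ and $E'_B$ be obtained from $Y$ and $E_B$ by swapping values and
replacements at the marked leaves of $B$. The swap preserves the probability measure, so
\[
\int e^{2it\phi}\,d\sigma_j=\sum_B\EE\big[1_{E_B}e^{2itY}\big]
=\sum_B\EE\big[1_{E'_B}e^{2itY_B}\big].
\]
On $E_B$, every gate in $B$ has $|R_1|,|R_2|,|R_3|>\theta/2$. Near such a point, the first two
derivatives of the gate are bounded by a constant. By induction on the height, the swap moves
each value in $B$, and each $h$, by at most $C^n\ell$. It does not affect the subtrees hanging
from $B$. Thus $E_B\setminus E'_B$ can occur only if $|\zeta-h|\le C^n\ell$ at some node. The
values of $h$ do not depend on the variables $\zeta$, and the swap is an involution. Therefore
\[
\sum_B\PP(E_B\triangle E'_B)=2\sum_B\PP(E_B\setminus E'_B)\le4\cdot3^nC^n\ell .
\]
It remains to bound $\sum_B\EE[1_{E_B}e^{2itY_B}]$.

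On $E_B$, Taylor's formula expresses $Y_B-Y$, up to an error $C^n\ell^2$, as a linear combination
of the displacements of the $2^n$ leaves. The coefficients depend only on the original
configuration and have modulus at least $(\theta/2)^n$. Condition on that configuration. By
\eqref{cramer}, each leaf lying in a good cell contributes a factor $e^{-\gamma}$. The
probability that some binary subtree has half of its leaves marked and outside the good cells is
at most $3^{2^n}2^{2^n}100^{-2^{n-1}}=(3/5)^{2^n}$. Altogether, the left side of \eqref{decay} is
at most
\[
C^n\ell+C^nt\ell^2+(3/5)^{2^n}+e^{-\gamma2^{n-1}}\le t^{-4/5+o(1)}.
\]
This proves \eqref{decay}, and so $\|\sigma_j\|_2\le C$.

\emph{Step 3: the remaining mass.} Let $f_j$ be the density of $\nu_j$, and consider the
nonincreasing function $E(T)=\max_j\int(f_j-T)_+$. Step 2 gives $E(T_0)\le2q$ for a constant
$T_0\ge2$. Put $K=W/\eta$ and $K_1=W/\eta_1$, so that $K\ge K_1\ge3$. Let $T\ge2K$.

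For a regular gate, mark the inputs according to $\min(f_l,T/K)$. By \eqref{arcs}, the output has
density at most $T$ on the event that some marked input has $J_i\ge\eta$. Outside this event,
three inputs are unmarked. For the other gates we argue in the same way with $K_1$, $\eta_1$ and
one unmarked input. Since $W\eps\eta_1^2\le K_1^{-2}/2$, we obtain
\begin{equation}\label{amp}
E(T)\le W^3E(T/K)^3+\tfrac12K_1^{-2}E(T/K_1).
\end{equation}
In particular, $E(KT)\le E(T)/2$ for $T\ge T_0$. Choose $\delta>0$ with $W^3\delta^2K^2\le1/2$,
and then a constant $T_1\ge2$ with $E(T_1)\le\delta K^{-2}$. The inequality
$E(T)\le\delta(T_1/T)^2$ holds on $[T_1,KT_1]$, and \eqref{amp} extends it inductively to all
larger $T$. Finally, $\int f_j^2\le2\int_0^\infty E(T)\,dT\le C$.
\end{proof}

We also need Kesten's inequality \cite{Kesten}, in the following special case. Write
$Q(Z,\rho)=\sup_x\PP(x\le Z\le x+\rho)$. There is an absolute constant $C$ such that, for
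independent real random variables $Z_i$ and $\rho>0$,
\begin{equation}\label{kesten}
Q\Big(\sum_iZ_i,\rho\Big)\le
C\,\frac{\max_iQ(Z_i,\rho)}{\big(\sum_i(1-Q(Z_i,\rho))\big)^{1/2}} .
\end{equation}

\section{Absolute continuity}

We keep the hypotheses $A_1,\dots,A_k\in\mathcal M(\Delta,\kappa)$ and
${\rm supp}\,\lambda\subseteq[-M,M]$, and again let $\nu_j$ be the law of $\hat s_j$. We assume
$0<y\le1$ and $|a|\le k\Delta+M+1$, since elsewhere in the upper half-plane
$|G_{\mu_N}(z)|\le1$. Let $\lambda^*=\max_x\lambda(\{x\})$. No constant below depends on $N$, on
the matrices, or on $z$. We first put the subordination relations in the form required by
Proposition \ref{smooth}.

\begin{lemma}\label{gates}
There are $W=W(k,\Delta)$ and $\eta_1=\eta_1(k,\Delta,\kappa,M)$ such that each $\nu_j$ is the
output law of a random gate satisfying {\rm(a)} of Proposition \ref{smooth}. For every $\delta>0$
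there are $\eta,r>0$, depending also on $\lambda$ and $\delta$, such that:
\begin{enumerate}
\item if $k\ge3$, the gate is regular with probability at least $1-Wy$;
\item if $k=2$ and \eqref{two} holds, it is regular with probability at least
$1-Wy-2W\lambda^*-\delta$;
\item $\nu_j(I)\le Wy+2W\lambda^*+\delta$ for all arcs $I$ of length $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Unfold the real relations of Lemma \ref{real} through the blocks of generations $0,\dots,11$.
Each non-entry vertex $w$ carries a potential $V_w$ and a noise $y\xi_w$. Declare the initial
block \emph{principal}. In a principal block of generation at most $11$, declare the vertices of
$B_4$ principal, as well as the blocks attached to them.

The inputs are the values $\hat s$ of the principal blocks of generation $12$, and those noises
at principal vertices which are \emph{large}, meaning $|y\xi_w|>1$. We condition on the entries,
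on the set of large noises, on the potentials and remaining noises at principal vertices, and on
$\hat\omega(w)$ at the other vertices of principal blocks. The output is then a quotient of two
determinants in which each input occurs in one diagonal position, so it is a gate. Choose
$W\ge3$ bounding both the number of inputs and the number of principal vertices, and add idle
inputs if necessary. A large noise has conditional density at most $4/\pi$ on $\TT$. The
probability that there is one is at most $Wy$.

Multiplying the solutions of \eqref{block} along the tree of blocks gives a function $\psi$ on
the whole tree. Define the \emph{size} of a block with entry $v$ as
$|\psi_v|(1+\hat s^2)^{1/2}$, and that of a non-entry vertex $w$ as
$|\psi_w|(1+\hat\omega(w)^2)^{1/2}$. The size of a large noise at $w$ is
$|\psi_w|(1+y^2\xi_w^2)^{1/2}$. Scale $\psi$ so that the initial block has size $1$. By
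\eqref{ward} and the chain rule, $J_i$ is the squared size of the $i$th input.

By \eqref{local}, a block of size $S$ has a vertex in $B_2$ of size at least $cS$. By
\eqref{omega}, a vertex of size $S$ carries a child block or a large noise of size at least $cS$.
So a principal block or vertex of size $S$ has below it an input of size at least $cS$. This
proves (a). From now on, assume that no noise is large, and put $b_w=a+y\xi_w-V_w$. These numbers
are bounded.

We have $\hat\omega(w)\psi_w=b_w\psi_w-\sum_i(A_i\psi)_w$, the sum being over the child blocks of
$w$. It follows that
\begin{equation}\label{value}
\begin{minipage}{0.84\textwidth}
in a principal block of size $S$ and generation at most $10$, or in one of its children, there is
a principal non-entry vertex $u$ with $|\psi_u|\ge cS$.
\end{minipage}
\end{equation}
If $k\ge3$, then $u$ has two child blocks, both of size at least $cS$. Applying this to the
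initial block, and then to each of the two, we obtain four inputs of size at least $c$. This
proves (1). For (3), apply \eqref{value} to the initial block. As a function of $V_u$, the output
is a gate with one input, whose derivative is $\psi_u^2(1+V_u^2)\ge c$. Now use \eqref{arcs} and
sum over the at most $W$ choices of $u$.

Let $k=2$. There is a chain of principal blocks of generations $0,\dots,12$, all of size at least
$c$, each attached to the set $B_2$ of its predecessor. Generations $0,\dots,11$ of this chain
contain two disjoint runs of types $1,2,1,2,1$. In such a run, let $x_0,\dots,x_4$ be the entries,
and let $x_5$ be the entry of the next block. Call the other principal vertices of the five
blocks \emph{lateral}. If both runs have a lateral vertex of size at least $\rho$, where $\rho$ is
small, then three inputs have size at least $c\rho$.

Suppose instead that all lateral vertices of a run have size less than $\rho$. By \eqref{two}, in
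each of its blocks of type $1$ some lateral vertex in $B_3$ is adjacent to $x_{2i}$ or to
$x_{2i+1}$. The row of $A_1$ at that vertex shows that $\psi=c_if_i+O(\rho)$ on
$\{x_{2i}\}\cup B_4$, for $i=0,1,2$. Here $c_i\in\RR$, and $f_i$ is a unit vector supported on
$\{x_{2i},x_{2i+1}\}$ which depends only on $A_1$ and these two vertices. The middle block has
size at least $c$, so $|c_1|\ge c$ if $\rho$ is small.

Assume that $|f_1(x_2)|\ge1/2$. The other case, $|f_1(x_3)|\ge1/2$, is symmetric. Let $p$ be the
entry of $A_2$ joining $x_1$ to $x_2$, and put $t=c_0/\psi_{x_2}$. The equations
$b_x\psi_x=(A_1\psi)_x+(A_2\psi)_x$ at $x_1$ and $x_2$ read
\[
te=p+O(\rho),\qquad b_{x_2}=e'+pf_0(x_1)t+O(\rho),
\]
where $e,e'$ are bounded and determined by the run and by $b_{x_1}$. If $p=0$, then
$b_{x_2}=e'+O(\rho)$. Otherwise $|p|\ge\kappa$, so $e\ne0$ and $p/e=t(1+O(\rho))$. The second
equation shows that $pf_0(x_1)t$ is bounded, and hence $b_{x_2}=e'+p^2f_0(x_1)/e+O(\rho)$. In
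either case, $V_{x_2}$ lies in an interval of length $O(\rho)$ which depends neither on $V_{x_2}$
nor on the inputs. There are at most $W$ possible runs, with two cases for each. For small
$\rho$, the probability that any of these coincidences occurs is at most $2W\lambda^*+\delta$.
This proves (2).
\end{proof}

When $\lambda$ has large atoms, condition (c) has to come from the summands themselves. In the
next three lemmas, $c,C$ without subscripts depend only on $\Delta$ and $\kappa$.

\begin{lemma}\label{apriori}
Let $\delta>0$ and $k\ge k_1(\Delta,\kappa,\delta)$. There is
$\Lambda=\Lambda(k,\Delta,M,\delta)$ such that
\[
\PP\big(2\Delta\le|\omega_j|\le\Lambda,\ \ 1\le|\hat\omega_j|\le\Lambda\big)\ge1-\delta,
\qquad 0\le j\le k.
\]
\end{lemma}

\begin{proof}
Put $B=k\Delta+2M+2+2k$, so that $|z-V|+2k\le B$. Given $\omega_j$, the probabilities of
$|\hat\omega_j|>\Lambda$ and of $|\hat\omega_j|<1$ are $O(|\omega_j|/\Lambda)$ and
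$O(1/|\omega_j|)$. It is therefore enough to show that, for each fixed $R$, we have
$R<|\omega_j|\le2B$ for all $j$ with probability $1-o(1)$. Here $o(1)$ refers to $k\to\infty$, and
is uniform in the matrices, $M$, $\lambda$ and $z$.

For $0<\beta<1$, choose $m>0$ with
\[
\frac1k\sum_j\PP(|\Im s_j|>m)\le\beta\le\frac1k\sum_j\PP(|\Im s_j|\ge m).
\]
By Chernoff's bound, $\Im\omega_j\ge k\beta m/2$ outside an event of probability exponentially
small in $k$. Apply this at each vertex of $B_2$. Then \eqref{ward} and \eqref{local} show that,
outside an event of exponentially small probability,
\begin{gather}
|\Im s|\ge ck\beta m|s|^2\quad\text{if }|s|\ge2,\label{I}\\
|\Im s|\ge c\min\big(k\beta m,\ \Im\omega(w_0)/|\omega(w_0)|^2\big).\label{II}
\end{gather}
By \eqref{I}, $\frac1k\sum_j\PP(|s_j|\ge2)\le\beta+o(1)$. The left side does not depend on
$\beta$, so it is $o(1)$.

In \eqref{omega}, let $n$ be the number of terms with $|s_i|\ge2$, and let $T$ be the sum of their
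moduli. We have just seen that $n/k\to0$ in probability. Let $E$ be the event that $T\ge B$ or
that $|\omega_j|\le R$ for some $0\le j\le k$. Off $E$ the desired inequalities hold. On $E$ we
have $|\omega_i|\le2T+R+4$ for every $i$. On the other hand, by \eqref{I} and the Cauchy--Schwarz
inequality, with probability $1-o(1)$ every $i$ with $|s_i|<2$ satisfies
\[
\Im\omega_i\ge ck\beta m\Big(1+\frac{T^2}{n+1}\Big).
\]
On $E$, these $k-n$ indices thus have $\Im\omega_i/|\omega_i|^2\ge c_R\beta mk/(n+1)$, which is
much larger than $m$ with probability $1-o(1)$. In a block of type $i$, the variable
$\omega(w_0)$ has the law of $\omega_i$. So \eqref{II} gives
\[
\beta\ge\frac1k\sum_i\PP(|\Im s_i|>m)\ge\PP(E)-o(1).
\]
Since $\beta$ is arbitrary, $\PP(E)=o(1)$.
\end{proof}

We now fix $k$ and $\lambda$, and consider a sequence of $k$-tuples of matrices, of any sizes,
together with points $z_n$ converging to a real number $a$. We drop the index $n$, and $o(1)$ now
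refers to $n\to\infty$. After passing to a subsequence, the laws of $\hat s_j$ and $\hat\omega_j$
converge on $\TT$ to measures $\bar\nu_j$ and $\bar\chi_j$.

\begin{lemma}\label{dich}
If $k\ge k_2(\Delta,\kappa)$, one of the following holds:
\begin{enumerate}
\item[(i)] no $\bar\nu_j$ has an atom;
\item[(ii)] $\lambda$ is a point mass, and each $\omega_j$, $0\le j\le k$, converges in
probability to a real constant $\alpha_j$ with $|\alpha_j|\ge2\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{apriori} with $\delta=1/(16\Delta^2)$. Then $\bar\chi_j(\{\infty\})\le\delta$
and, since $\hat s_j=\hat\omega_j-\hat\omega_0$, also $\bar\nu_j(\{\infty\})\le2\delta$. Let
$1-u_j$ and $1-\tilde u_j$ be the largest point masses of $\bar\nu_j$ and $\bar\chi_j$. We first
show that
\begin{equation}\label{transfer}
u_j\ge\tilde u_j/(4\Delta^2),\qquad1\le j\le k.
\end{equation}

Work with the real version of \eqref{block}. For a uniform vertex $w$, the variable $1/G_{ww}$
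has the law of $\hat\omega_0$. Each vertex belongs to $B_2\cup\{v\}$ for at most $\Delta^2+1$
values of $v$. Hence, with probability at least $1/2$, both $|\hat\omega(w)|$ and $|1/G_{ww}|$ lie
in $[1,\Lambda]$ for all $w\in B_2\cup\{v\}$. By \eqref{local}, some $w\in B_2$ then has
$|\psi_w|\ge c/\Lambda$.

Choose $w$ uniformly in $B_2$ and resample $\hat\omega(w)$. This gives a new value $\hat s'$ with
the same law as $\hat s$. With probability at least $1/(2\Delta^2)$, the preceding event occurs
and the chosen $w$ has $|G_{wv}/G_{ww}|\ge c/\Lambda^2$. The maps $x\mapsto1/(x-b)$ with
$|b|\le2\Lambda$ are uniformly bi-Lipschitz on $\TT$. So in this case, by \eqref{rank}, moving
$\hat\omega(w)$ by at least $\rho$ in $\TT$ moves $\hat s$ by at least $c_\Lambda\rho$. As
$n\to\infty$ and then $\rho\to0$, the lower limit of the conditional probability of such a move
is at least $\tilde u_j$. On the other hand, $\hat s$ and $\hat s'$ are at distance at least
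$c_\Lambda\rho$ with probability at most $2u_j+o(1)$. This proves \eqref{transfer}.

Write $Q(Z)=\lim_{\rho\to0}\limsup_nQ(Z,\rho)$. Then $Q(\hat s_j)\le1-u_j$, and \eqref{kesten}
remains valid for $Q(\cdot)$. Put $u=\sum_ju_j$, and let $K\ge2$ be a constant depending only on
$\Delta$, to be fixed below.

Suppose that $u\le K$. By \eqref{transfer}, for large $k$ there are two indices $j$ with
$\tilde u_j\le1/4$, and hence with $Q(\hat\omega_j)\ge3/4$. Adding an independent term does not
increase $Q$, so $u_i\le1/4$ for every $i$. The largest atom of $\bar\nu_i$ is thus at a finite
point. Take independent samples of the $\bar\nu_i$, $i\ne j$. With probability at least
$e^{-2K}$, all of them equal these points. With probability at least $e^{-2K}(u-u_j)$, exactly
one does not. For each value of $V$, the two events give different values of the sum in
\eqref{omega}. Therefore $\tilde u_j\ge e^{-2K}(u-u_j)/K$. Summing \eqref{transfer} over $j$, we
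get
\[
u\ge\frac{(k-1)e^{-2K}}{4\Delta^2K}\,u .
\]
For large $k$ this forces $u=0$, and then all $\tilde u_j=0$. The real variables $\hat s_j$ and
$\hat\omega_j$ thus converge in probability to finite constants, and so do the parameters
$s_j,\omega_j$ of their conditional Cauchy laws. Now \eqref{omega} and Lemma \ref{apriori} give
(ii).

Suppose that $u>K$. Put $f=\max_{j\ge1}Q(\hat\omega_j)$ and
$p=\max_{j\ge1}\bar\chi_j(\{\infty\})\le\delta$. By \eqref{kesten}, $f\le C/\sqrt{K-1}$. Let
$p<p'\le2\delta$, and choose $T\ge1$ so that $\PP(|\hat\omega_j|>T)\le p'$ for all $j\geq1$ and
all large $n$. Call a block \emph{tame} if $|\hat\omega(w)|\le T$ on $B_2$. This fails with
probability at most $\Delta^2p'\le1/2$.

In a tame block, \eqref{ward} and \eqref{local} give
$|\partial\hat s/\partial\hat\omega(w)|\ge c/T^2$ for some $w\in B_2$. Statement \eqref{arcs} also
holds for Euclidean intervals and derivatives, with the same proof. Hence, conditionally on
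tameness, $Q(\hat s)\le4\Delta^2f$. We fix $K$ so that this is at most $1/2$. In \eqref{omega},
either at least $k/4$ blocks are tame, or at least $k/2$ are not. Condition on the set of tame
blocks, apply \eqref{kesten} to their sum, and let $p'\downarrow p$. We obtain
\[
f\le Cf/\sqrt k+2^k(\Delta^2p)^{k/2},\qquad\text{and so}\qquad f\le2(4\Delta^2p)^{k/2}
\]
for large $k$.

Next, if $|\hat s|\ge2$, then $|\partial(1/\hat s)/\partial\hat\omega(w)|\ge c$ for some
$w\in B_1$, by \eqref{local}. The same argument gives $\bar\nu_j(\{\infty\})\le2\Delta f$. Thus
\[
p\le2k\Delta f\le4k\Delta(4\Delta^2p)^{k/2}.
\]
Since $4\Delta^2p\le1/4$, for large $k$ we get $p=0$, and then $f=0$. So $\bar\nu_j$ has no atom
at $\infty$. It has no finite atom either, since the probability of tameness can now be made
arbitrarily close to $1$. This is (i).
\end{proof}

In case (ii), we would like to replace every $\omega(w)$ in \eqref{block} by its limit. This
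needs an argument, since the blocks may be large and distant vertices may resonate.

\begin{lemma}\label{dirac}
If $k\ge k_3(\Delta,\kappa)$ and {\rm(ii)} holds, then for $1\le j\le k$ and uniform $v$,
\[
(\alpha_j-A_j)^{-1}_{vv}\longrightarrow1/\alpha_0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
We use the complex relations. In a block of type $i$, resample $\omega(w)$ at a uniform
$w\in B_2$. By \eqref{rank}, $\psi'_w=\psi_wG'_{ww}G_{vv}/(G_{ww}G'_{vv})$, and all four diagonal
entries tend to $1/\alpha_0$ in probability. By \eqref{local}, there is $c_1\in(0,1)$, independent
of $n$, such that $|\psi_w|^2\ge2c_1$ with probability at least $\Delta^{-2}-o(1)$. This event is
independent of the new value at $w$. So \eqref{ward} gives, for any sequence $t=t_n>0$,
\[
\PP(|\Im s_i|\ge c_1t)\ge\Delta^{-2}\,\PP(\Im\omega_i\ge t)-o(1).
\]
Put $S(t)=\sum_i\PP(|\Im s_i|\ge t)$. At most one term of this sum exceeds $S(t)/2$. Hence
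$\PP(\Im\omega_i\ge t)\ge\frac14\min(1,S(t))$ for at least $k-1$ indices $i$, and
\begin{equation}\label{grow}
S(c_1t)\ge k'\min(1,S(t))-o(1),\qquad k'=\frac{k-1}{4\Delta^2}.
\end{equation}
We take $k$ so large that $k'\ge2$ and $e^{1-k'}<1/(2\Delta)$.

Fix $j$ and $0<\beta<1$, and choose $m=m_n>0$ with
$\PP(|\Im s_j|>m)\le\beta\le\PP(|\Im s_j|\ge m)$. Finitely many applications of \eqref{grow} give
$c_\beta\in(0,1)$ with $\liminf S(c_\beta m)\ge k'$. In a block of type $j$, call $w$ \emph{weak}
if $\Im\omega(w)<c_\beta m$. For large $n$, vertices are weak independently, each with
probability at most $1/(2\Delta)$. On the event $|\Im s|\le m$, by \eqref{ward}, every vertex with
$|\psi_w|>C_\beta:=c_\beta^{-1/2}$ is weak.

Fix integers $r,L$. With probability $1-o(1)$ we have $|\omega(w)|>\Delta$ on $B_{r+L}$. By
\eqref{block}, each vertex of $B_{r+L}$ with $\psi_w\ne0$ then has a neighbor at which $|\psi|$ is
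strictly larger. So, if $|\Im s|\le m$, a vertex of $B_r$ with $|\psi_w|>C_\beta$ starts a
self-avoiding path of $L$ weak vertices. Such a path exists with probability at most
$(\Delta+1)^r2^{-L}$. Letting $L\to\infty$, we get
\[
\liminf_n\PP\big(\max_{B_r}|\psi|\le C_\beta\big)\ge1-\beta\qquad\text{for every }r.
\]

Let $\psi^0,s^0$ solve \eqref{block} with all $\omega(w)=\alpha_j$. Since
$|\alpha_j|\ge2\Delta$, we have $|\psi^0|\le1$. On the event just displayed,
$\varphi=\psi-\psi^0$ vanishes at $v$ and satisfies $\alpha_j\varphi=A_j\varphi+o(1)$ on $B_r$, in
probability. Thus $\max_{B_l}|\varphi|\le\frac12\max_{B_{l+1}}|\varphi|+o(1)$ for $l<r$, and
$|s-s^0|\le\Delta2^{2-r}C_\beta+o(1)$. Letting $r\to\infty$ and then $\beta\to0$ shows that
$s-s^0\to0$ in probability. Finally, $(\alpha_j-A_j)^{-1}_{vv}=1/(\alpha_j-s^0)$ and
$s\to\alpha_j-\alpha_0$.
\end{proof}

We can now prove the results announced in the introduction.

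\begin{theorem}\label{main}
Let $\mu$ be a limit law of $H_N=D+\sum_{j=1}^kP_jA_jP_j^*$, where the matrices $A_j$ belong to
$\mathcal M(\Delta,\kappa)$ and the law $\lambda$ of the entries of $D$ is supported in $[-M,M]$.
There are positive constants $k_0(\Delta,\kappa)$, $\eps_0(k,\Delta)$ and
$\eps_1(\Delta,\kappa,M)$ such that:
\begin{enumerate}
\item If $k\ge k_0$, then $\mu$ is absolutely continuous, and its density is locally bounded
outside a finite set.
\item In each of the following cases, $\mu$ has a density bounded by a constant depending only on
$k,\Delta,\kappa,\lambda$:
\begin{enumerate}
\item $k\ge k_0$ and $\lambda$ is not a point mass;
\item $k\ge3$ and every atom of $\lambda$ has mass at most $\eps_0$;
\item $k=2$, condition \eqref{two} holds, and every atom of $\lambda$ has mass at most $\eps_1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{limit} and Stieltjes inversion, item (2) follows from a uniform bound on
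$|\Im G_{\mu_N}(z)|$. Since $|G_{\mu_N}(z)|\le1/y$, only small $y$ matter. Take $W,\eta_1$ from
Lemma \ref{gates} and $\eps=\eps(W)$ from Proposition \ref{smooth}. Put $\eps_0=\eps/(4W)$ and
$\eps_1=\eps\eta_1^2/(4W)$. In cases (b) and (c), Lemma \ref{gates} with $\delta=\eps\eta_1^2/4$
verifies all the hypotheses of the proposition for small $y$. Lemma \ref{real} then gives the
bound.

Let $k\ge k_0=\max(3,k_2,k_3)$. Consider any sequence of matrices and of points $z_n$ along which
$|\Im G_{\mu_N}(z_n)|\to\infty$. Then $y_n\to0$, and Lemma \ref{dich} applies to a subsequence.
Alternative (i) is impossible. Indeed, it would give condition (c) of Proposition \ref{smooth} for
some fixed $r$ and all large $n$, while conditions (a) and (b) hold by Lemma \ref{gates}. So
alternative (ii) holds. As (ii) requires $\lambda$ to be a point mass, this proves (2)(a).

It remains to prove (1) when $V$ is a constant. Along the subsequence defining $\mu$, we may
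assume that the spectral measure of $A_j$ at a uniform vertex converges in law, for each $j$. The
limit is a random probability measure on $[-\Delta,\Delta]$. Let $g_j$ be its Cauchy transform.

Suppose first that all the $g_j$ are deterministic. Let $\Im z>2(k\Delta+M)$, and truncate the
tree of blocks at depth $d$. By the Neumann series, if the values $\omega(w)$ in a block of type
$j$ converge in probability to a constant $\omega$, then $s$ converges in probability to
$\omega-1/g_j(\omega)$. By induction on $d$, the truncated resolvent at $o$ converges in
probability to a constant. The truncation error is $O(2^{-d})$, uniformly in $N$. Hence the
spectral measure of $H$ at $o$ converges in probability to a deterministic measure, which must be
$\mu$. Thus $1/\omega_0\to G_\mu(z)$ in probability for every $z$ in the upper half-plane. Lemma
\ref{apriori} gives $|G_\mu|\le1$, so $\mu$ has a bounded density.

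Suppose now that one of the $g_j$, say $g_1$, is not deterministic. Let $a$ be a real point near
which $\Im G_\mu$ is unbounded. Choose $z_n\to a$ with $|\Im G_\mu(z_n)|\to\infty$, and then
$N_n\to\infty$ with $|G_{\mu_{N_n}}(z_n)-G_\mu(z_n)|\le1$. As shown above, (ii) holds along a
subsequence. Lemma \ref{dirac} and \eqref{omega} give
\begin{equation}\label{exc}
g_j(\alpha_j)=1/\alpha_0\ \text{ almost surely}\quad(1\le j\le k),\qquad
a=V+\sum_{j=1}^k\alpha_j-(k-1)\alpha_0 .
\end{equation}
The function $\EE g_1^2-(\EE g_1)^2$ is analytic on $\{|\alpha|>\Delta\}\cup\{\infty\}$ and is not
identically zero. It has finitely many zeros with $|\alpha|\ge2\Delta$, and $\alpha_1$ is one of
them. By \eqref{exc}, $\alpha_1$ determines $\alpha_0$. It then determines every $\alpha_j$,
because $\EE g_j$ is injective on $\RR\setminus[-\Delta,\Delta]$, and hence it determines $a$. So
$\mu$ has a locally bounded density outside a finite set.

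Finally, suppose that $\mu(\{a\})>0$. We may then take $z_n=a+iy_n$ above. By (ii),
$y_n/\omega_0\to0$ in probability, and $|y_n/\omega_0|\le1$. Therefore
$\mu(\{a\})=\lim_niy_n\EE[1/\omega_0]=0$, a contradiction.
\end{proof}

\begin{remark}
Relations \eqref{exc} have the same form as the subordination equations of scalar free
convolution. For $k\ge k_0$, the density can thus be unbounded only at points where the
subordination functions become scalar. Theorem \ref{main} does not cover matrices with unboundedly
many nonzero entries in a row, or with purely diagonal rows. Nor does it decide whether a singular
continuous part can occur when $3\le k<k_0$ and $\lambda$ has large atoms.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ASW} Aizenman, M., Sims, R., and Warzel, S. ``Stability of the absolutely continuous
spectrum of random Schr\"odinger operators on tree graphs.'' \emph{Probab. Theory Related Fields}
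136 (2006): 363--394.

\bibitem{AB} Arras, A., and Bordenave, C. ``Existence of absolutely continuous spectrum for
Galton--Watson random trees.'' \emph{Comm. Math. Phys.} 403 (2023): 495--527.

\bibitem{ACDGM} Au, B., C\'ebron, G., Dahlqvist, A., Gabriel, F., and Male, C. ``Large permutation
invariant random matrices are asymptotically free over the diagonal.'' (2018): arXiv:1805.07045.

\bibitem{B08} Belinschi, S.T. ``The Lebesgue decomposition of the free additive convolution of two
probability distributions.'' \emph{Probab. Theory Related Fields} 142 (2008): 125--150.

\bibitem{B18} Belinschi, S.T. ``Invariant projections for operators that are free over the
diagonal.'' (2018): arXiv:1811.03816.

\bibitem{BBL} Belinschi, S.T., Bercovici, H., and Liu, W. ``The atoms of the free additive
convolution of two operator-valued distributions.'' (2019): arXiv:1903.09002.

\bibitem{BV} Bercovici, H., and Voiculescu, D. ``Regularity questions for free convolution.''
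\emph{Oper. Theory Adv. Appl.} 104 (1998): 37--47.

\bibitem{Bo25} Bordenave, C. ``Sparse graphs and their Benjamini--Schramm limits: a spectral
tour.'' (2025): arXiv:2510.10299.

\bibitem{Bo26} Bordenave, C. ``Logarithmic regularity of spectral measures on infinite graphs.''
(2026): arXiv:2606.03006.

\bibitem{BSV} Bordenave, C., Sen, A., and Vir\'ag, B. ``Mean quantum percolation.''
\emph{J. Eur. Math. Soc.} 19 (2017): 3679--3707.

\bibitem{CKM} Carmona, R., Klein, A., and Martinelli, F. ``Anderson localization for Bernoulli and
other singular potentials.'' \emph{Comm. Math. Phys.} 108 (1987): 41--66.

\bibitem{Kesten} Kesten, H. ``A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin
inequality for concentration functions.'' \emph{Math. Scand.} 25 (1969): 133--144.

\bibitem{KP} Knowles, A., and Polzer, S. ``Density of states of randomly sprinkled graphs.''
(2026): arXiv:2609.17348.

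\bibitem{Liu} Liu, Q. ``Asymptotic properties and absolute continuity of laws stable by random
weighted mean.'' \emph{Stochastic Process. Appl.} 95 (2001): 83--107.

\bibitem{Lloyd} Lloyd, P. ``Exactly solvable model of electronic states in a three-dimensional
disordered Hamiltonian: non-existence of localized states.'' \emph{J. Phys. C} 2 (1969):
1717--1725.

\bibitem{Male} Male, C. ``Traffic distributions and independence: permutation invariant random
matrices and the three notions of independence.'' (2011): arXiv:1111.4662.

\bibitem{RS} Rossi, E., and Shmerkin, P. ``On measures that improve $L^q$ dimension under
convolution.'' \emph{Rev. Mat. Iberoam.} 36 (2020): 2217--2236.

\bibitem{Salez} Salez, J. ``Spectral atoms of unimodular random trees.''
\emph{J. Eur. Math. Soc.} 22 (2020): 345--363.

\bibitem{V2000} Voiculescu, D. ``The coalgebra of the free difference quotient and free
probability.'' \emph{Internat. Math. Res. Notices} 2 (2000): 79--106.

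\end{thebibliography}
\end{document}
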